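\documentclass[12pt]{article}

\usepackage{amssymb,amsmath}

\newcommand{\Gr}{{\rm Gr}}
\newcommand{\diam}{{\rm diam}}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}

\newenvironment{proof}
         {\begin{trivlist}\item[
         {\bf Proof.}]}{{\hfill $\square$} \end{trivlist}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{rem}[theo]{Remark}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}

\begin{document}

\title{\LARGE\bf A direct proof of generic variational principles for constrained supinf problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider a supinf problem with finite value on completely regular spaces, given by a continuous extended real-valued function and a continuous constraint mapping with nonempty compact values. Gaumont, Kamburova and Revalski proved that, if the graph of the constraint mapping contains a dense completely metrizable subspace, then a generic bounded continuous perturbation, of the form $g(x)+h(y)$ or $u(x,y)$, makes the problem well-posed. We give a short self-contained proof, based on one lemma about approximate solutions and on Baire's theorem. The same lemma gives their principle for graphs with a dense \v Cech complete subspace, and shows that in both cases the exceptional set of perturbations is $\sigma$-porous.
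\end{abstract}

\section{Introduction and preliminary results}

Let $X$ and $Y$ be completely regular (in particular, Hausdorff) spaces. To a function $f:X\times Y\to[-\infty,+\infty]$ and a set-valued mapping $K:X\tos Y$ with nonempty values there corresponds the supinf problem
$$
(P)\qquad \sup_{x\in X}\inf_{y\in Kx} f(x,y).
$$
This number, denoted by $v$, is the {\it value} of $(P)$. It is the payoff that a leader who picks $x$ can guarantee against every reply $y\in Kx$ of a follower. The feasible pairs form the graph $G:=\Gr(K)=\{(x,y):y\in Kx\}$, which carries the topology inherited from $X\times Y$. A pair $(x_0,y_0)\in G$ is a {\it solution} of $(P)$ if
$$
f(x_0,y_0)=\inf_{y\in Kx_0}f(x_0,y)=v.
$$

A {\it generic variational principle} for $(P)$ says that, for all perturbations of $f$ in a dense $G_\delta$-subset of some Banach space, the perturbed problem is well-posed (the definition is recalled in Section 3). For $f\equiv0$ such results go back to Kenderov and Ribarska \cite{KRi} and to Kenderov and Lucchetti \cite{KL}. For general $f$, solvability for a dense set of perturbations was obtained in \cite{KR,GKR1}. The generic principles for continuous $f$ are due to Gaumont, Kamburova and Revalski \cite[Theorems 3.3, 3.4 and 3.8]{GKR2}.

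The proof in \cite{GKR2}, the only one we know of in this generality, studies the mapping that sends a perturbation to the set of exact solutions. With the help of a perturbation lemma from \cite{GKR1}, this mapping is shown to be densely defined, quasi-continuous and open, and to have closed graph. General theorems on set-valued mappings from \cite{CKR2} then give its generic upper semicontinuity, and a characterization from \cite{GKR1} converts this into well-posedness.

Our purpose is to prove the same theorems, under the same hypotheses, without any of these steps. We work with approximate solutions. They always exist, they form open subsets of $G$, and they are stable under small changes of the perturbation. The one substantial point is that a small perturbation can confine all of them to a neighbourhood of any given one (Lemma \ref{local}).

Several ingredients are borrowed. Applying Baire's theorem to the perturbations whose sets of approximate solutions are small is the standard scheme of one-level optimization, see \v Coban, Kenderov and Revalski \cite{CKR1}, Deville, Godefroy and Zizler \cite{DGZ} and, for a recent account, \cite{TZ}. Its refinement to porosity follows Deville and Revalski \cite{DR}. The inequalities defining our approximate solutions, and the use of one bump function for each player, appear in the perturbation lemmas of \cite{KR,GKR1}. The closest relative of Lemma \ref{local} is the proof of quasi-continuity in \cite[Proposition 2.3(c)]{GKR2}, where two bumps localize the exact solutions. What we add is a choice of the bumps that localizes the approximate solutions and requires no exact solution to start from.

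\smallskip

Recall that $K$ is {\it upper semicontinuous} (usc) if $\{x:Kx\subset V\}$ is open for each open $V\subset Y$, and {\it lower semicontinuous} (lsc) if $\{x:Kx\cap V\ne\emptyset\}$ is open for each such $V$. Our standing hypotheses are those of \cite{GKR2}, where the first two are called (A1) and (A2$'$):

\begin{itemize}
\item[(H1)] the value $v$ is finite;
\item[(H2)] $f:X\times Y\to[-\infty,+\infty]$ is continuous;
\item[(H3)] $K$ is usc and lsc, and its values are nonempty and compact.
\end{itemize}

Let $C(Z)$ be the Banach space of bounded continuous real functions on a space $Z$, with the sup-norm $\|\cdot\|_\infty$. Throughout, $(\PP,\|\cdot\|)$ is either of the Banach spaces
$$
C(X)\times C(Y)\ \mbox{ with the norm }\|g\|_\infty+\|h\|_\infty,\qquad\mbox{or}\qquad C(X\times Y),
$$
and $B(p,r)$ is the open ball in $\PP$ with centre $p$ and radius $r$. A pair $(g,h)$ acts on $X\times Y$ as the function $g(x)+h(y)$. Thus, in both cases, $|p(x,y)|\le\|p\|$ for $p\in\PP$, and any $g\in C(X)$ and $h\in C(Y)$ determine an element $g+h$ of $\PP$ of norm at most $\|g\|_\infty+\|h\|_\infty$. For $p\in\PP$ put
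$$
f_p:=f+p,\qquad w_p(x):=\inf_{y\in Kx}f_p(x,y),\qquad v_p:=\sup_{x\in X}w_p(x),
$$
and let $(P_p)$ be the supinf problem for $f_p$ and $K$. By (H1), its value $v_p$ is finite.

We need the classical continuity theorem of Berge \cite{B}. Since $f$ may take infinite values, we include the proof.

\begin{lemma}\label{berge}
Under (H1)--(H3), the function $w_p:X\to[-\infty,+\infty)$ is continuous for every $p\in\PP$.
\end{lemma}

\begin{proof}
Let $t$ be real. If $w_p(x_0)<t$, then $f_p<t$ on an open set $U\times V$ containing $(x_0,y_0)$ for some $y_0\in Kx_0$. As $K$ is lsc, $Kx$ meets $V$ for $x$ near $x_0$, so $w_p<t$ near $x_0$. If $w_p(x_0)>t$, then, $Kx_0$ being compact, $f_p>t$ on an open set $U\times V$ containing $\{x_0\}\times Kx_0$. As $K$ is usc, $Kx\subset V$ for $x$ near $x_0$, so $w_p\ge t$ near $x_0$.
\end{proof}

Section 2 contains the properties of approximate solutions. The variational principles are deduced from them in Section 3.

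\section{Properties of approximate solutions of supinf problems}

In this section (H1)--(H3) are assumed. For $p\in\PP$ and $\eps>0$, consider the feasible pairs at which each player is less than $\eps$ away from the optimum:
$$
\Omega_p(\eps):=\{(x,y)\in G:\ w_p(x)>v_p-\eps,\ \ f_p(x,y)<w_p(x)+\eps\}.
$$
These sets shrink as $\eps$ decreases, and $w_p$ and $f_p$ are finite on them.

\begin{prop}\label{basic}
For every $p\in\PP$ and $\eps>0$:
\begin{enumerate}
\item[{\rm (a)}] $\Omega_p(\eps)$ is nonempty and open in $G$;
\item[{\rm (b)}] $\Omega_q(\eps/2)\subset\Omega_p(\eps)$ for every $q\in B(p,\eps/4)$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Since $v_p$ is finite, some $x$ satisfies the first inequality. Then $w_p(x)$ is finite, so some $y\in Kx$ satisfies the second. The set is open because $f_p$ and $w_p$ are continuous.

(b) Replacing $q$ by $p$ moves each of $f_q(x,y)$, $w_q(x)$ and $v_q$ by at most $\eps/4$, and each of the two inequalities involves two of these quantities.
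\end{proof}

The next lemma is the heart of the proof. We first lower the objective function near $y_0$, which attracts the follower. We then raise it only at points $x$ where this has lowered the infimum by more than $\eps$, which attracts the leader.

\begin{lemma}\label{local}
Let $p\in\PP$, $\eps>0$ and $(x_0,y_0)\in\Omega_p(\eps)$, and let $U$ and $V$ be open neighbourhoods of $x_0$ and $y_0$. Then there is $q\in\PP$ with $\|q-p\|\le6\eps$ and $\Omega_q(\eps)\subset U\times V$.
\end{lemma}

\begin{proof}
By complete regularity there is a continuous $h:Y\to[-2\eps,0]$ with $h(y_0)=-2\eps$ and $h=0$ outside $V$. The set
$$
U':=\{x\in U:\ w_{p+h}(x)+\eps<w_p(x)\}
$$
is open by Lemma \ref{berge}. It contains $x_0$, since $w_{p+h}(x_0)\le f_p(x_0,y_0)-2\eps<w_p(x_0)-\eps$. Take a continuous $g:X\to[0,4\eps]$ with $g(x_0)=4\eps$ and $g=0$ outside $U'$, and put $q:=p+g+h$. Then $\|q-p\|\le6\eps$, $w_q=w_{p+h}+g$, and
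$$
v_q\ge w_q(x_0)\ge w_p(x_0)-2\eps+4\eps>v_p+\eps.
$$

Let $(x,y)\in\Omega_q(\eps)$. From $h\le0$ and the first inequality defining $\Omega_q(\eps)$,
$$
w_p(x)+g(x)\ge w_q(x)>v_q-\eps>v_p\ge w_p(x).
$$
Hence $g(x)>0$, so $x\in U'\subset U$. Cancelling $g(x)$ in the second inequality and using $x\in U'$, we get
$$
f_p(x,y)+h(y)<w_{p+h}(x)+\eps<w_p(x)\le f_p(x,y).
$$
Hence $h(y)<0$, so $y\in V$.
\end{proof}

\begin{prop}\label{dense}
Let $\UU$ be a family of open subsets of $G$ whose union is dense in $G$. Then the set
$$
A(\UU):=\{p\in\PP:\ \Omega_p(\eps)\subset O\mbox{ for some }\eps>0\mbox{ and some }O\in\UU\}
$$
is open and dense in $\PP$. In fact, every ball $B(p,7\eps)$ contains a ball of radius $\eps/4$ lying in $A(\UU)$.
\end{prop}

\begin{proof}
If $\Omega_q(\eps)\subset O\in\UU$, then $B(q,\eps/4)\subset A(\UU)$ by Proposition \ref{basic}(b). So $A(\UU)$ is open. Now let $p\in\PP$ and $\eps>0$ be arbitrary. By Proposition \ref{basic}(a), $\Omega_p(\eps)$ meets some $O\in\UU$. Apply Lemma \ref{local} at a common point, with $U$ and $V$ such that $(U\times V)\cap G\subset O$. It gives $q$ with $\|q-p\|\le6\eps$ and $\Omega_q(\eps)\subset O$. Therefore $B(q,\eps/4)\subset A(\UU)\cap B(p,7\eps)$.
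\end{proof}

\section{Generic variational principles for supinf problems}

We use the notions of well-posedness from \cite{KL,GKR2}. A sequence or net $(x_\alpha,y_\alpha)$ in $G$ is {\it optimizing} for $(P_p)$ if
$$
w_p(x_\alpha)\to v_p\qquad\mbox{and}\qquad f_p(x_\alpha,y_\alpha)\to v_p.
$$
The problem $(P_p)$ is {\it well-posed} if it has a unique solution and all optimizing sequences converge to it. It is {\it well-posed in the generalized sense} if each optimizing net has a subnet converging to a solution.

\begin{rem}\label{nets}{\rm
Under (H1)--(H3), the definitions show that a net in $G$ is optimizing exactly when, for each $\eps>0$, it is eventually in $\Omega_p(\eps)$. In particular, optimizing sequences exist. If an optimizing net converges to a point of $G$, then this point is a solution, by the continuity of $f_p$ and $w_p$.}
\end{rem}

The two choices of $\PP$ in the following statement give Theorems 3.3 and 3.4 of \cite{GKR2}.

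\begin{theo}\label{main}
Let $X$ and $Y$ be completely regular spaces, let $f$ and $K$ satisfy (H1)--(H3), and let $\PP$ be $C(X)\times C(Y)$ or $C(X\times Y)$. If $\Gr(K)$ contains a dense completely metrizable subspace, then $(P_p)$ is well-posed for all $p$ in a dense $G_\delta$-subset of $\PP$.
\end{theo}

\begin{proof}
Let $M$ be such a subspace, equipped with a complete compatible metric. Let $\UU_n$ consist of the open sets $O\subset G$ with $\diam(O\cap M)\le1/n$. Each $\UU_n$ covers $M$, so $\bigcap_nA(\UU_n)$ is a dense $G_\delta$-subset of $\PP$ by Proposition \ref{dense} and Baire's theorem. Fix $p$ in this set.

The nested sets $M\cap\Omega_p(\eps)$ are nonempty by Proposition \ref{basic}(a), and their diameters tend to $0$ with $\eps$. By completeness there is $z\in M$ such that every neighbourhood of $z$ contains one of them. Let $N$ be a closed neighbourhood of $z$ in $G$, and choose $\eps$ with $M\cap\Omega_p(\eps)\subset N$. The open set $\Omega_p(\eps)\setminus N$ misses the dense set $M$, so it is empty. Thus $\Omega_p(\eps)\subset N$.

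Since $G$ is regular, Remark \ref{nets} now shows that all optimizing sequences converge to $z$, and that $z$ is a solution. Any solution, taken as a constant sequence, is optimizing, and therefore equals $z$.
\end{proof}

A completely regular space is {\it \v Cech complete} if it is a $G_\delta$-subset of one of its Hausdorff compactifications. It is then a $G_\delta$-subset of each of them \cite[Theorem 3.9.1]{E}. Another choice of the families $\UU_n$ gives Theorem 3.8 of \cite{GKR2}.

\begin{theo}\label{cech}
Let $X$ and $Y$ be completely regular spaces, let $f$ and $K$ satisfy (H1)--(H3), and let $\PP$ be $C(X)\times C(Y)$ or $C(X\times Y)$. If $\Gr(K)$ contains a dense \v Cech complete subspace, then $(P_p)$ is well-posed in the generalized sense for all $p$ in a dense $G_\delta$-subset of $\PP$.
\end{theo}

\begin{proof}
Let $M$ be such a subspace and $Z$ a Hausdorff compactification of $G$. Then $Z$ is also a compactification of $M$, so $M=\bigcap_nW_n$ with $W_n$ open in $Z$. Let $\UU_n$ consist of the open subsets of $G$ whose closure in $Z$ lies in $W_n$. Each $\UU_n$ covers $M$, because $Z$ is regular. As before, $\bigcap_nA(\UU_n)$ is a dense $G_\delta$-subset of $\PP$. Fix $p$ in this set.

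Any optimizing net has a subnet converging to some $z\in Z$. By Remark \ref{nets}, $z$ is in the closure of every $\Omega_p(\eps)$, and hence in every $W_n$. So $z\in M\subset G$. The subnet is optimizing, so $z$ is a solution by the same remark.
\end{proof}

\begin{rem}{\rm
The special cases listed in \cite{GKR2} follow from Theorem \ref{main} as they do there. If $X$ and $Y$ are complete metric spaces, then (H3) makes $G$ closed in $X\times Y$, and we may take $M=G$. If $Y$ is compact, $Kx=Y$ for all $x$, and $X$ and $Y$ have dense completely metrizable subspaces, we may take for $M$ their product. When $Y$ is a single point, the latter case is the one-level principle for a continuous proper function bounded from above.}
\end{rem}

We finish with a consequence that goes beyond the statements of \cite{GKR2}. Call $E\subset\PP$ {\it porous} if, for some $\lambda>0$, every ball of any radius $r>0$ contains a ball of radius $\lambda r$ disjoint from $E$. Call it {\it $\sigma$-porous} if it is a countable union of porous sets (compare \cite{DR}).

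\begin{cor}
Under the hypotheses of Theorem \ref{main}, the set of $p\in\PP$ for which $(P_p)$ is not well-posed is $\sigma$-porous. Under the hypotheses of Theorem \ref{cech}, the same holds for well-posedness in the generalized sense.
\end{cor}

\begin{proof}
In both cases the set is contained in $\bigcup_n(\PP\setminus A(\UU_n))$. By Proposition \ref{dense}, each $\PP\setminus A(\UU_n)$ is porous with $\lambda=1/28$.
\end{proof}

\begin{thebibliography}{XX}

\bibitem{B} C. Berge, Topological Spaces, Oliver and Boyd, Edinburgh, 1963.

\bibitem{CKR1} M.M. \v Coban, P.S. Kenderov and J.P. Revalski, Generic well-posedness of optimization problems in topological spaces, {\it Mathematika} {\bf 36} (1989), 301--324.

\bibitem{CKR2} M.M. \v Coban, P.S. Kenderov and J.P. Revalski, Densely defined selections of multivalued mappings, {\it Trans. Amer. Math. Soc.} {\bf 344} (1994), 533--552.

\bibitem{DGZ} R. Deville, G. Godefroy and V. Zizler, A smooth variational principle with applications to Hamilton--Jacobi equations in infinite dimensions, {\it J. Funct. Anal.} {\bf 111} (1993), 197--212.

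\bibitem{DR} R. Deville and J.P. Revalski, Porosity of ill-posed problems, {\it Proc. Amer. Math. Soc.} {\bf 128} (2000), 1117--1124.

\bibitem{E} R. Engelking, General Topology, revised edition, Heldermann, Berlin, 1989.

\bibitem{GKR1} D. Gaumont, D. Kamburova and J.P. Revalski, Perturbations of supinf problems with constraints, {\it Vietnam J. Math.} {\bf 47} (2019), 659--667.

\bibitem{GKR2} D. Gaumont, D. Kamburova and J.P. Revalski, Generic variational principles for supinf problems with constraints, arXiv:2609.28289 (2026).

\bibitem{KL} P.S. Kenderov and R. Lucchetti, Generic well-posedness of supinf problems, {\it Bull. Austral. Math. Soc.} {\bf 54} (1996), 5--25.

\bibitem{KR} P.S. Kenderov and J.P. Revalski, Variational principles for supinf problems, {\it C. R. Acad. Bulgare Sci.} {\bf 70} (2017), 1635--1642.

\bibitem{KRi} P.S. Kenderov and N. Ribarska, Generic uniqueness of the solution of ``min-max'' problems, in {\it Lecture Notes in Economics and Mathematical Systems} {\bf 304}, Springer, 1988, pp. 41--48.

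\bibitem{TZ} H. Topalova and N. Zlateva, Simultaneous perturbed minimization of a convergent sequence of functions, arXiv:2310.19749 (2023).

\end{thebibliography}

\end{document}
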